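# Evolvability Beyond Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Is the evolution of a real-valued function anything more than approximate minimization of its expected loss? P. Valiant showed that evolution can simulate every weak optimization algorithm, and remarked that the reverse inclusion is immediate. We show that the reverse inclusion is false. The sampling error of selection is itself a computational resource, and its power depends on the sample size.

With constant sample size, a single mutation algorithm that does not know the loss function evolves any given class that is learnable from Lipschitz statistical queries. It does so under every loss with polynomial growth bounds, convex or not. For labels of polynomial resolution, no other class is evolvable. With polynomially large samples and quadratic loss, evolution by slightly noisy hypotheses has exactly the power of statistical queries of constant degree in the label. It follows that a natural class of polynomials of unbounded degree is evolvable but not weakly optimizable. We also give a class that is evolvable with small samples and not with large ones.

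## 1. INTRODUCTION

Natural selection never observes fitness. It observes what happened to particular creatures during finite lives, and some of those creatures were lucky. Computational accounts of evolution usually treat this luck as a nuisance. They make lives long enough that each creature's record is close to its expectation, and then analyze an optimization algorithm. This article asks what is lost in that step: *can evolution achieve something that no approximate optimizer of expected performance can?*

### 1.1. The Evolvability Model

In the model of L. Valiant [2009], a genome encodes a hypothesis, and a mutation algorithm produces a pool of children. Each creature is scored by its average loss on $s$ random inputs. Selection prefers children who beat their parent by a tolerance $t$, and otherwise accepts children who come within $t$ of it.

P. Valiant [2014] extended the model to real-valued targets. His Theorem 4.4 shows that evolution can run any *weak optimization* algorithm, meaning one that needs only approximate values of the expected loss. He deduces that fixed-degree polynomials are evolvable in a *dually robust* way, with one mutator serving all distributions and all convex losses. After proving Theorem 4.4, he describes it as "fairly immediate" that evolution is, in turn, a weak optimization procedure.

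For Boolean losses this is sound, since an empirical score is a scaled binomial variable whose law is determined by its mean. A real-valued score has no such property. Two children with equal expected loss may have different chances of survival, and a mutator can arrange for the difference to matter.

### 1.2. Results

We keep the output dimension $m$ constant, and keep targets and hypotheses bounded. Under quadratic loss we obtain three levels of power, each strictly above the previous one.

| Feedback | Power |
|---|---|
| Weak evaluation of expected loss | Statistical queries of degree at most 1 in the label |
| Selection, $s$ polynomially large | Queries of any constant degree (Theorem 4.1) |
| Selection, $s$ constant | Lipschitz statistical queries (Theorem 3.1) |

In the second row, the upper bound assumes that hypotheses occasionally output a random value. In the third, it assumes that labels have polynomial resolution. The evolution algorithms need neither assumption.

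Section 3 treats constant $s$. Here the loss function turns out to be irrelevant: the same mutator works for all losses obeying given polynomial growth bounds, including nonconvex and discontinuous ones. For labels of polynomial resolution, a class that is evolvable under one such loss is evolvable under all of them at once. Dual robustness is therefore a general feature of the model.

Section 4 treats large $s$. The advantage over optimization persists even when the tolerance is far larger than the sampling error, the setting in which that error is normally ignored.

Section 5 gives the separations. Multilinear polynomials of *arbitrary degree*, with coefficients of total magnitude at most 1, are evolvable on the solid cube but are not weakly optimizable. Another class is evolvable with constant $s$ and is not evolvable with any polynomially large $s$. This second separation needs no assumption of noisy hypotheses. Making selection more accurate can thus make evolution strictly weaker.

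### 1.3. Related Issues

The closest earlier results are for Boolean targets. L. Valiant [2009] showed that evolution can be simulated by the statistical queries of Kearns [1998]. Feldman [2008] identified evolvability with correlational queries, and Feldman [2009] reached all statistical queries using a known nonlinear loss. For real targets, the results we know of [P. Valiant 2014; Angelino and Kanade 2014; Nock and Nielsen 2017] work through the expected loss. We borrow several devices from Feldman and P. Valiant: storing a computation in the genome, breaking ties by mutation frequency, moving through neutral mixtures, and restarting.

Related phenomena are known for gradient methods. Joshi et al. [2024] show that the power of gradient queries depends on the loss, with quadratic loss giving only correlational queries. Dandi et al. [2024] pass that barrier by reusing batches, and Abbe et al. [2021] show that small batches can be more powerful than large ones. In population genetics, the observation that selection responds to variance goes back at least to Gillespie [1974].

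Like the mutator behind P. Valiant's Theorem 4.4, ours simulate algorithms and are not offered as biological mechanisms. We follow his definition in scoring distinct genomes on independent samples. Some authors, such as Angelino and Kanade, use a common sample, and we do not treat that variant.

## 2. DEFINITIONS AND COMMON FRAMEWORK

### 2.1. Motivation: Statistical Queries

A statistical query learner sees approximate expectations of functions $\psi(x,f(x))$. When labels are real, it matters how $\psi$ may depend on the label. Under quadratic loss, the expected loss of $h$ minus that of the zero function is $\mathbf E[h(x)^2-2h(x)f(x)]$. A weak optimizer therefore asks only questions that are affine in the label. We will measure the power of selection by how far beyond affine questions it can go.

### 2.2. Definitions

A *problem* is a class $C$ of targets $f:X\to[-1,1]^m$, with $X\subseteq\mathbb R^n$, together with a set $\mathcal D$ of distributions on $X$. Put $N=n/\epsilon$. "Polynomial" means bounded by a fixed power of $N$, and all estimates are for $N$ larger than a constant.

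A *hypothesis* is a polynomial-time randomized procedure with outputs in $[-2,2]^m$. It uses fresh randomness, which may include uniform reals, at each evaluation. The *blind guess* $B$ outputs a uniform point of $[-2,2]^m$. The mixture $\mathrm{Mix}_\lambda(h,h')$ runs $h'$ with probability $\lambda$ and runs $h$ otherwise.

*Definition 2.1 ([P. Valiant 2014], Defs. 2.3–2.6).* The performance of $h$ is $L\mathsf{Perf}(h)=\mathbf E\,L(f(x),h(x))$, for $x\sim D$. In each generation, a polynomial-time mutator is run $p$ times on the parent $r$. Each distinct genome $r'$ among the parent and children receives a score $v(r')$, its average loss on $s$ fresh inputs. The *rank* of a child is

- *beneficial* if $v(r')\le v(r)-t$;
- *neutral* if $|v(r')-v(r)|<t$;
- *deleterious* otherwise.

If all children are deleterious, the parent survives. Otherwise a child of the best rank present survives, chosen in proportion to its frequency in the pool.

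A problem is *evolvable* if there are a mutator and polynomially bounded $p,s,1/t,g$ with the following property. For every $f\in C$, $D\in\mathcal D$, initial genome, and $g'\ge g$, the survivor of generation $g'$ has performance at most $\epsilon$ with probability at least $1-\epsilon$.

*Definition 2.2.* Write $\langle u\rangle=\min(1,\|u\|_\infty)$. For $c\ge1$, a loss is *$c$-admissible* if $L(y,z)=\ell(z-y)$, where $\ell$ is measurable and
$$\langle u\rangle^c/c\ \le\ \ell(u)\ \le\ c\,\langle u\rangle^{1/c}\qquad\text{for }u\in[-3,3]^m. \tag{1}$$
It is *admissible* if this holds for some constant $c$.

Examples include $\|y-z\|_a^b$ for all $a,b>0$, and the Huber, Cauchy and Tukey losses.

*Definition 2.3.* A *statistical query* is a polynomial-time, possibly randomized, function $\psi(x,y)\in[-1,1]$. It is answered by any number within $\tau$ of $\mathbf E\,\psi(x,f(x))$. It is *Lipschitz* if it is $\Lambda$-Lipschitz in $y$, in the sup norm, for a polynomial $\Lambda\geq 1$. For $m=1$, it has *degree at most $d$* if $\psi=\phi(x)y^j$ with $|\phi|\le1$ and $0\le j\le d$.

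A problem is *learnable* from a kind of query if a polynomial-time algorithm, using inverse-polynomial $\tau$, outputs with probability at least $2/3$ a hypothesis with $\mathbf E\|h(x)-f(x)\|_2^2\le\epsilon$.

By linearity we may assume that a Lipschitz query $\psi$, or a factor $\phi$, takes values in $[0,1]$. Lipschitz queries are a standard way to keep a learner from reading the low-order digits of labels; see Vempala and Wilmes [2019].

### 2.3. Two Reductions

All of our mutators repeat one experiment. The parent computes $B$, as do $q$ distinct children called *rivals*. One further child, the *probe*, computes a hypothesis $h$. Let $W$ be the event that the probe has strictly better rank than every rival. Let $R$ be the event that some rival is not deleterious. Define
$$\pi_q(h)=\Pr[W]\,/\,\Pr[W\cup R].$$
By symmetry, a rival scores no worse than the parent with probability at least $1/2$, so $\Pr[R]\ge1/2$. The denominator appears because a genome cannot record a generation in which it was not replaced.

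**LEMMA 2.4.** *Let $s,q,1/t,1/\tau$ be polynomially bounded. Suppose that a polynomial-time algorithm $A$, given estimates within $\tau$ of $\pi_q(h)$ for probes of its choice, outputs a hypothesis of performance at most $\epsilon$ with probability at least $1-2^{-N}$. Then the problem is evolvable with sample size $s$ and tolerance $t$. The mutator, $p$ and $g$ depend on the loss only through $A,s,q,\tau$. Every genome computes a mixture of $B$ with a probe or an output of $A$.*

PROOF. A genome stores a random tape for $A$, the outcomes of the experiments so far, and a position in the schedule below.

*Experiments.* The mutator outputs the probe with probability $\Delta=\tau/(100q)$, and otherwise a uniformly chosen rival. Each child records whether it is the probe, and rivals carry distinct tags. Choose $p$ so that, except with probability $\Delta$, all $q+1$ frequencies are within a factor of 2 of their expectations.

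Given such a pool, the probe survives on $W$. On $R\setminus W$, a rival survives except with probability $8q\Delta$. Outside $W\cup R$, the parent survives. Conditioned on the parent being replaced, the probe therefore survives with probability within $\tau/2$ of $\pi_q(h)$. Thus $O(N/\tau^2)$ experiments give an estimate within $\tau$, except with probability $2^{-2N}$.

*Walks.* To pass from $h$ to $h'$, we go through $\mathrm{Mix}_{j/4s}(h,h')$ for $j=0,\ldots,4s$, offering only the next mixture as a child. The scores of consecutive mixtures have laws within total variation distance $1/4$. Each step is therefore accepted with probability at least $1/2-1/4$, whatever the loss.

*Schedule.* A start genome $\star$ computes $B$. Its children also compute $B$ and carry uniform random tapes, so by symmetry the surviving tape is uniform. We then run $A$, walking back to $B$ whenever a probe survives. Finally we walk to the output of $A$ and reach a *resting* genome. A run from $\star$ ends in a hypothesis of performance worse than $\epsilon$ with probability at most $2^{1-N}$.

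A child of a resting genome is a copy of it, except that with probability $\rho$ it is a *waking* genome. This computes the same hypothesis and begins a walk back to $\star$. The probability of waking in one generation lies between $\rho/(2p)$ and $p\rho$.

*Arbitrary initial genomes.* Clock $A$ so that every genome, whatever history it claims, is at most a polynomial number $T$ of steps from rest. Each step succeeds with probability at least $1/4$ per generation. The expected time to rest is thus at most $4T$, and the expected time to the next waking is at most $4T+2p/\rho$. Set
$$T_1=16T/\epsilon,\qquad \rho=\epsilon/(4pT_1),\qquad g=(4/\epsilon)(4T+2p/\rho).$$
At generation $g'\ge g$, each of the following events has probability at most $\epsilon/4$, by Markov's inequality or a union bound:

1. no genome in the last $T_1$ generations was resting;
2. a waking occurred in the last $T_1$ generations;
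3. no waking occurred in the last $g$ generations;
4. a run begun at $\star$ in the last $g$ generations ends in a bad hypothesis.

If none occurs, the current genome is resting and has performance at most $\epsilon$. □

For upper bounds we use the Kolmogorov distance $d_K$, the largest difference between two distribution functions. Replacing one summand at a time shows that $d_K$ is subadditive over independent sums.

**LEMMA 2.5.** *Fix a parent and a pool. Replace each score by an independent variable whose law is at Kolmogorov distance $\delta_{r'}$ from the original. Then the law of the survivor changes by at most $2(2p+1)\sum_{r'}\delta_{r'}$ in total variation.*

PROOF. Replace the scores one at a time. With the others fixed, the line splits into at most $2p+1$ intervals on each of which all ranks are constant. The probability of each interval changes by at most $2\delta_{r'}$. □

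## 3. SMALL SAMPLES: ONE MUTATOR FOR ALL LOSSES

**THEOREM 3.1.** *Fix constants $m$, $c$ and $s$.*

*(a) If a problem is learnable from Lipschitz queries, then one mutator, with one choice of $t,p,g$, evolves it with sample size $s$ under every $c$-admissible loss.*

*(b) Suppose that a problem is evolvable, with any polynomial sample size, under an admissible loss that selection evaluates in polynomial time to polynomially many bits. Then it is learnable from statistical queries.*

A creature that beats a large crowd of blind guessers must have guessed almost exactly right. Its survival therefore reveals something about the label. The loss function determines how often such luck is rewarded, but that factor is the same for every probe and can be divided out.

**LEMMA 3.2.** *For polynomial $\Lambda$ and $1/\tau$, there are polynomially bounded $q,1/t,1/\tau'$ with the following property. To each $\Lambda$-Lipschitz query $\psi$ there corresponds a probe $h_\psi$ such that, under every $c$-admissible loss, estimates within $\tau'$ of $\pi_q(h_\psi)$ and $\pi_q(B)$ yield $\mu=\mathbf E\,\psi(x,f(x))$ to within $\tau$. The computation does not depend on the loss.*

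PROOF. Take $\psi\in[0,1]$, and extend it to $y\in[-2,2]^m$ by clipping $y$ to $[-1,1]^m$. On input $x$, the probe draws $z$ uniformly from $[-2,2]^m$. It outputs $z$ with probability $\psi(x,z)$, and otherwise outputs $(2,\ldots,2)$.

Whatever the label, the residual $z-f(x)$ of a blind guess has density $4^{-m}$ on $[-1,1]^m$. By (1), for $0<a<1/(cs)$ its score satisfies
$$\gamma(a):=\left(\tfrac12(a/c)^c\right)^{ms}\ \le\ \Pr[v(B)<a]\ \le\ (csa)^{1/c}. \tag{2}$$
Let $\beta$ be a small constant times $\tau^s$, and put
$$\delta=\frac{\beta}{s\Lambda},\qquad a_0=\frac{\delta^c}{cs},\qquad q=\left\lceil\frac N{\gamma(a_0)}\right\rceil,\qquad t=\frac{(2q)^{-c}}{2cs}.$$
In particular $q\ge1/\beta$.

Write $w(h)=\Pr[W]$ for the probe $h$. Let $\kappa(a)$ be the probability of $W$ given that the probe scores $a$. This function does not depend on the probe. The event $W$ requires every rival to score more than the probe. Hence, for $a\ge a_0$,
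$$\kappa(a)\le(1-\gamma(a_0))^q\le e^{-N}.$$

If any of the probe's residuals $u_1,\ldots,u_s$ has sup norm greater than $\delta$, its score is at least $a_0$. This covers every use of the output $(2,\ldots,2)$. On the remaining region, the residuals have joint density $4^{-ms}\prod_i\mathbf E\,\psi(x,f(x)+u_i)$. The product is within $s\Lambda\delta=\beta$ of $\mu^s$. Therefore
$$w(h_\psi)=Z(\mu^s\pm\beta)\pm e^{-N},\qquad w(B)=Z\pm e^{-N}, \tag{3}$$
where
$$Z=4^{-ms}\int_{\max_i\|u_i\|_\infty\le\delta}\kappa\Big(\frac1s\sum_i\ell(u_i)\Big)\,du_1\cdots du_s.$$

We next bound $w(B)$. If the parent and probe score less than $t$ and all rivals score at least $2t$, then $W$ holds. By (2), $w(B)\ge\gamma(t)^2/2$, so $Z$ is at least inverse polynomial. By exchangeability of the probe and the rivals, $w(B)\le1/(q+1)$.

It follows from (3) that $w(h_\psi)/w(B)=\mu^s\pm2\beta$, and that both probabilities are at most $2/q$. The denominators of $\pi_q(h_\psi)$ and $\pi_q(B)$ thus lie between $\Pr[R]$ and $\Pr[R]+2/q$. Consequently
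$$\pi_q(h_\psi)/\pi_q(B)=\mu^s\pm O(\beta).$$
Estimation errors of size $\tau'=\beta\gamma(t)^2$ add another $O(\beta)$. Clip the ratio to $[0,1]$ and take its $s$th root. The resulting error is $O(\beta^{1/s})\le\tau$. □

PROOF OF THEOREM 3.1. (a) Let $\epsilon'=(\epsilon/c)^{2c}$. Run the learner $N$ times with accuracy $\epsilon'/3$, answering its queries by Lemma 3.2, and clip its hypotheses to $[-1,1]^m$. Estimate the squared error of each to within $\epsilon'/3$ by a further Lipschitz query, and choose the best.

Except with probability $3^{-N}$, the chosen hypothesis has squared error at most $\epsilon'$. By (1) and Jensen's inequality, its performance is at most $c(\epsilon')^{1/2c}=\epsilon$. Now apply Lemma 2.4.

(b) We simulate evolution. For each genome, let $F$ be the distribution function of a single evaluated loss. It is supported on a known grid with at most exponentially many points, and each value of $F$ is a statistical query.

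For $j=1,\ldots,J$, put $\theta_j=(j-\frac12)/J$. Binary search with answers of accuracy $\tau$ finds adjacent grid points $a_j^-<a_j$ satisfying
$$F(a_j^-)<\theta_j+\tau,\qquad F(a_j)\ge\theta_j-\tau.$$
The uniform law on $a_1,\ldots,a_J$ is then within Kolmogorov distance $\tau+1/J$ of $F$. We sample losses from this law in place of $F$.

By Lemma 2.5, the simulation of $g$ generations errs by $O(gp^2s(\tau+1/J))$ in total variation. Polynomial $J$ and $1/\tau$ make this at most $1/10$. Finally, (1) gives $\mathbf E\|h-f\|_2^2\le9m\,(c\cdot L\mathsf{Perf}(h))^{1/c}$, so evolving to a polynomially smaller accuracy suffices. □

Part (a) uses (1) only at inverse-polynomial scales, so it is unaffected by the rounding assumed in part (b). If labels lie on a known grid of inverse-polynomial spacing, interpolation turns every statistical query into a Lipschitz one. We obtain an exact characterization.

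**COROLLARY 3.3.** *For labels on such a grid, and with losses evaluated as in Theorem 3.1(b), the following are equivalent:*

1. *the problem is evolvable under some admissible loss;*
2. *it is learnable from statistical queries;*
3. *for each $c$, one mutator evolves it under all $c$-admissible losses.*

## 4. LARGE SAMPLES: EVOLVABILITY AS MOMENT ESTIMATION

Waiting for $s$ lucky guesses in a row is hopeless when $s$ is large. We now determine what remains possible. In this section $m=1$ and $L(y,z)=(y-z)^2$, so losses lie in $[0,9]$.

A mutator is *$\theta$-trembling* if each genome specifies a hypothesis $h$ and computes $\mathrm{Mix}_\theta(h,B)$. The name follows Selten [1975]. Trembling costs at most $9\theta$ in performance, and it prevents scores from being confined to an arithmetic progression.

**THEOREM 4.1.** *Fix $\alpha>0$.*

*(a) Suppose that a problem is learnable from queries of some constant degree. Then, for every polynomially bounded $s\ge N^\alpha$ and every $t\in[s^{-1/3},1/4]$, it is evolvable with sample size $s$ and tolerance $t$ by an $(\epsilon/20)$-trembling mutator.*

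*(b) Suppose that a problem is evolvable, with any tolerance, by a $\theta$-trembling mutator with $\theta s\ge N^\alpha$. Then it is learnable from queries of some constant degree.*

In particular, for polynomial $s\ge N^2$ and $t$ as in (a), evolvability by $(\epsilon/20)$-trembling mutators is *equivalent* to learnability from constant-degree queries.

For (a), we place a child's expected score right at the threshold for being beneficial. Its survival probability then responds to the $j$th moment of a single loss at order $s^{-j/2}$. For constant $j$, polynomially many generations can measure this response. We start with an estimate used in both directions.

**LEMMA 4.2.** *There is a constant $c_1>0$ such that, if $U$ is uniform on $[-r,r]$, with $r\in\{1,2\}$, and $|a|\le3-r$, then*
$$\big|\mathbf E\,e^{\mathrm i\xi(U-a)^2}\big|\le(1+c_1\xi^2)^{-1/4}\qquad\text{for all real }\xi.$$

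PROOF. The variable $(U-a)^2$ is bounded and has variance at least $\mathrm{Var}(U^2)>0$. This gives a uniform bound $1-\Omega(\xi^2)$ near zero. Boundedness of the Fresnel integrals gives a uniform bound $O(|\xi|^{-1/2})$. On the remaining compact range of $(a,\xi)$, the modulus is continuous and less than 1, since the variable has a density. A small enough $c_1$ covers all three ranges. □

We will combine this with the following observation. For $M\ge M_0=2K+4$,
$$(1+c_1\xi^2/M)^{-M/4}\le(1+c_1\xi^2/M_0)^{-M_0/4}, \tag{4}$$
and the right side is integrable against $1+|\xi|^K$.

Fix a constant $K$. For $i=0,\ldots,K-1$, put
$$\lambda_i=\tfrac34\big(t+i/\sqrt s\big),\qquad H_i=\mathrm{Mix}_{\lambda_i}(B,\mathbf 0).$$
The blind guess has expected loss exactly $4/3$ more than the zero function. Thus $H_i$ beats $B$ in expectation by exactly $t+i/\sqrt s$.

Let $\Sigma$ be a sum of $s$ independent losses of $B$, and let $\Sigma_i$ be an independent sum of $s-1$ losses of $H_i$. Define
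$$G_i(a)=\Pr[\Sigma_i+a\le\Sigma-st].$$
This is the chance that $H_i$ is beneficial against a blind parent, given that one of its losses equals $a$.

**LEMMA 4.3.** *Fix $1\le d\le K$. For large $s$, uniformly in $f$, $D$ and $0<t\le1/4$, there are numbers $b_i=O_K(s^{d/2})$ such that, for $a\in[0,9]$,*
$$\sum_{i=0}^{K-1}b_i\,\big(G_i(a)-G_i(0)\big)=a^d+O_K\big(s^{(d-K-1)/2}\big). \tag{5}$$
*Moreover, on the same interval,*
$$a/20\ \le\ \sqrt s\,\big(G_0(0)-G_0(a)\big)\ \le\ a/2. \tag{6}$$

PROOF. Let $Y_i=(\Sigma-\Sigma_i-st)/\sqrt s$. Its mean is $i+O_K(s^{-1/2})$ and its variance is $\sigma^2+O_K(s^{-1/2})$, where $\sigma^2$ is the sum of the loss variances of $B$ and $H_0$. The loss of $B$ has variance at least $64/45$, and any variable in $[0,9]$ has variance at most $81/4$. So $1\le\sigma^2\le41$.

We use the Fourier proof of the local limit theorem; compare Petrov [1975]. Since the summands are bounded, the characteristic function of $Y_i$ differs from that of a Gaussian with mean $i$ and variance $\sigma^2$ by $o(1)$, uniformly on bounded sets. By Lemma 4.2, applied to the summands of $\Sigma$, its modulus is at most $(1+c_1\xi^2/s)^{-s/4}$. By (4) and Fourier inversion, the density $\rho_i$ of $Y_i$ satisfies
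$$\sup_u\big|\rho_i^{(j)}(u)-\mathcal N_\sigma^{(j)}(u-i)\big|=o(1)\qquad(0\le j\le K).$$
Here $\mathcal N_\sigma$ is the centered Gaussian density, and the convergence is uniform in $f,D,t$.

Now $G_i(a)=\int_{a/\sqrt s}^\infty\rho_i$. Since $0.06<\mathcal N_\sigma(0)<0.4$, we obtain (6). Taylor's theorem gives
$$G_i(a)-G_i(0)=\sum_{j=1}^KA_{ij}\,(a/\sqrt s)^j+O_K\big(s^{-(K+1)/2}\big),\qquad A_{ij}=-\rho_i^{(j-1)}(0)/j!.$$

Up to $o(1)$, the entry $A_{ij}$ equals $\mathcal N_\sigma(i)$ times a polynomial in $i$ of degree exactly $j-1$. That approximating matrix is invertible, by the Vandermonde determinant. It depends continuously on $\sigma$, which lies in a compact interval. Hence $A^{-1}$ has entries $O_K(1)$ for large $s$. Taking $b_i=s^{d/2}(A^{-1})_{di}$ proves (5). □

The coefficients $b_i$ depend on the unknown target and distribution. There are only constantly many of them, however, so the mutator can try all possibilities.

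PROOF OF THEOREM 4.1(a). We apply Lemma 2.4 with $q=1$. By Hoeffding's inequality, the rival is neutral except with probability $2e^{-st^2/81}$, which is smaller than every inverse polynomial. Up to such an error, $\pi_1$ is the probability that the probe is beneficial.

For a hypothesis $h$, put $\Phi_i(h)=\mathbf E\,G_i\big((f(x)-h(x))^2\big)$. Condition on the number of times that the probe $\mathrm{Mix}_\eta(H_i,h)$ runs $h$. The probability that it is beneficial equals
$$(1-\eta)^sP_i+s\eta(1-\eta)^{s-1}\Phi_i(h)+O(s^2\eta^2),$$
where $P_i$ does not depend on $h$. Subtract the same expression for $h=\mathbf0$, and take $\eta$ to be a sufficiently small inverse polynomial. This measures $\Phi_i(h)-\Phi_i(\mathbf0)$ to any prescribed inverse-polynomial accuracy.

Suppose that the learner, at accuracy $\epsilon/40$, uses queries of degree at most $d$, where $d\geq1$, with accuracy $\tau$. Since $s\ge N^\alpha$, we can fix a constant $K$ for which the error in (5) is $o(\tau)$.

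Given $\phi(x)\in[0,1]$ and $z\in[-2,2]$, let $h_z$ output $z$ with probability $\phi(x)$, and $0$ otherwise. By (5),
$$\sum_ib_i\big(\Phi_i(h_z)-\Phi_i(\mathbf0)\big)=\mathbf E\Big[\phi(x)\big((f(x)-z)^{2d}-f(x)^{2d}\big)\Big]+o(\tau).$$
For $2d$ fixed, distinct, nonzero values of $z$, the polynomials $(y-z)^{2d}-y^{2d}$ span all polynomials in $y$ of degree at most $2d-1$, again by Vandermonde. Thus we can answer every query of degree at most $d$ if we know each $b_i$ to within a small constant multiple of $\tau$.

A grid of $O(s^{d/2}/\tau)^K$ vectors contains such an approximation to $(b_i)$. For every vector in the grid, run the clocked learner $N$ times. Except with probability $3^{-N}$, some resulting hypothesis has performance at most $\epsilon/40$.

To identify a good hypothesis, estimate $\Phi_0(h)-\Phi_0(\mathbf0)$ for every candidate to within $\epsilon/(160\sqrt s)$. Let $h^*$ have the largest estimate. By (6),
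$$L\mathsf{Perf}(h^*)\le20\left(\frac\epsilon{80}+\frac{2\epsilon}{160}\right)=\frac\epsilon2.$$
Output $\mathrm{Mix}_{\epsilon/20}(h^*,B)$, whose performance is at most $\epsilon$. This output and all probes run $B$ with probability at least $\epsilon/20$, so Lemma 2.4 gives a trembling mutator. □

For the converse, call a law on $[0,9]$ *$\theta$-smooth* if it is a mixture that gives total weight at least $\theta$ to laws of the form $(U-a)^2$ in Lemma 4.2.

**LEMMA 4.4.** *Suppose that the first $K$ moments of two $\theta$-smooth laws agree to within $\tau$, and that $\theta s$ exceeds a constant depending on $K$. Then sums of $s$ independent draws from the two laws have Kolmogorov distance*
$$O_K\Big(s\big(\tau+(\theta s)^{-(K+1)/2}\big)\Big).$$

PROOF. We use Lindeberg's method, exchanging one summand at a time. Condition on the mixture components of the other $s-1$ summands. Except with probability $e^{-\Omega(\theta s)}$, at least $M=\lfloor\theta s/3\rfloor$ of them have the form in Lemma 4.2. By Fourier inversion and (4), the conditional distribution function $F$ of their sum then satisfies
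$$\|F^{(j)}\|_\infty\le\int|\xi|^{j-1}(1+c_1\xi^2)^{-M/4}\,d\xi=O_K(M^{-j/2})\qquad(1\le j\le K+1).$$
If $V$ is the summand being exchanged, expand $F(u-V)$ about $u$ to order $K$. The exchange alters its expectation by $O_K(\tau+M^{-(K+1)/2})$. Summing over the $s$ exchanges proves the claim. □

PROOF OF THEOREM 4.1(b). We again simulate evolution. Consider a genome computing $\mathrm{Mix}_\theta(h,B)$. Queries of degree at most $2K$ estimate the first $2K$ moments of $f(x)$ and the first $K$ moments of $(f(x)-h(x))^2$.

By linear programming, find laws on fine grids in $[-1,1]$ and $[0,9]$ that match these respective moments to within $O_K(\tau)$. Such laws exist, since the true laws can be rounded to the grids.

To simulate a loss, with probability $\theta$ draw $y$ from the first law and return $(U-y)^2$, where $U$ is uniform on $[-2,2]$. Otherwise draw from the second law. The true and simulated losses are both $\theta$-smooth, and their first $K$ moments agree to within $O_K(\tau)$.

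By Lemmas 4.4 and 2.5, the total simulation error is
$$O_K\big(gp^2s\,(\tau+N^{-\alpha(K+1)/2})\big).$$
A sufficiently large constant $K$ and an inverse-polynomial $\tau$ make this at most $1/10$. □

## 5. SEPARATIONS

We first answer the question of the introduction using a class close to the one P. Valiant studied. Write $x_S=\prod_{i\in S}x_i$.

**THEOREM 5.1.** *Let $C$ consist of all polynomials $\sum_{S\subseteq[n]}c_Sx_S$ with $\sum_S|c_S|\le1$, and let $D$ be uniform on $[-1,1]^n$.*

*Under quadratic loss, $C$ is evolvable with every $s$ and $t$ in Theorem 4.1(a). It is also evolvable with constant sample size under every admissible loss.*

*However, suppose that an algorithm sees only $Q$ values of the expected quadratic loss, each to within $\tau\le1$, and reaches accuracy $\epsilon=1/(12n)$ with probability $2/3$. Then $Q/\tau^2=n^{\Omega(\log n)}$. In particular, $C$ is not weakly optimizable.*

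The learner below uses the idea of Andoni et al. [2014] of correlating with $f^2$, organized as a search in the style of Kushilevitz and Mansour [1993]. The lower bound is the orthogonality argument of Blum et al. [1994].

PROOF. By Theorems 3.1 and 4.1, the positive statements follow if $C$ is learnable from queries of degree 2.

Put $\omega(u)=\frac{15}4(u^2-\frac13)$. For $u$ uniform on $[-1,1]$, we have $\mathbf E\,\omega(u)=\mathbf E\,u\omega(u)=0$ and $\mathbf E\,u^2\omega(u)=\frac13$. Therefore
$$a(T):=\mathbf E\Big[f(x)^2\prod_{i\in T}\omega(x_i)\Big]=\sum_{S\supseteq T}c_S^2\,3^{-|S|}.$$
The function $a$ decreases under inclusion, and it satisfies $a(T)\le3^{-|T|}$ and $\sum_Ta(T)\le1$.

Let $\zeta=\epsilon^2/4$. Starting at $T=\emptyset$, estimate $a(T)$ to within $\zeta/4$. If the estimate is at least $3\zeta/4$, keep $T$ and examine its one-element extensions. At most $2/\zeta$ sets are kept. Every examined set has $3^{|T|}\le6/\zeta$, and $|\omega|\le5/2$, so all these queries are polynomially bounded.

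Every $S$ with $c_S^23^{-|S|}\ge\zeta$ is kept. The other terms have total squared norm at most $\sqrt\zeta\sum_S|c_S|\le\epsilon/2$. Estimate $c_S=3^{|S|}\mathbf E[f(x)x_S]$ for the kept sets, and clip the resulting polynomial to $[-1,1]$. With inverse-polynomial accuracy in these estimates, its squared error is at most $\epsilon$.

For the lower bound, take the target $x_S$, with $S$ uniform among sets of size $k=\lceil\log_3n\rceil$. Let $\bar h(x)$ be the mean output of $h$. Then
$$L\mathsf{Perf}(h)=\mathbf E\,h^2+3^{-k}-2\,\mathbf E[\bar h(x)x_S].$$
Answer each evaluation with $\mathbf E\,h^2+3^{-k}$. By Bessel's inequality, an answer is invalid for at most $16/\tau^2$ sets $S$.

Fix the algorithm's coins. Its output under these answers is independent of $S$. Since $\epsilon\le3^{-k}/4$, that output has performance at most $\epsilon$ for at most one $S$. The success probability is therefore at most $(16Q/\tau^2+1)/\binom nk$. □

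Finally, we show that evolvability is not monotone in the sample size. The construction hides a key in high moments of the label. It also makes half of the labels look uniformly random, which has the same effect as trembling.

**THEOREM 5.2.** *There is a problem that is evolvable with every constant sample size under every admissible loss, and that has the following property. For every $\alpha>0$, it is not evolvable under quadratic loss with sample size $s\ge N^\alpha$. This holds at $\epsilon=1/8$, for every tolerance, and for every mutator with hypotheses in $[-2,2]$, trembling or not.*

PROOF. An input consists of a fair bit and $\nu$ blocks $a_1,\ldots,a_\nu\in\{0,1\}^\nu$, so $n=1+\nu^2$. Targets are indexed by $S\subseteq[\nu]$. Write $\chi_S(a)=(-1)^{\sum_{i\in S}a(i)}$ and $a_T=\bigoplus_{j\in T}a_j$. The fair bit selects one of two parts.

- In the *hint part*, an index $i\in[\nu]$ is uniform, and the blocks are uniform subject to $a_{[\nu]}=e_i$, the $i$th unit vector. The label is $f_S=\frac1\nu\sum_j\chi_S(a_j)$.
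- In the *noise part*, the blocks are independent and uniform. The label is $f_S=\sum_{j\le b}2^{-j}\chi_S(a_j)$, where $b=\lfloor\nu/2\rfloor$.

*Small samples.* Let $\Pi$ be piecewise linear with $\Pi(1-2l/\nu)=(-1)^l$ for $l=0,\ldots,\nu$. It is $\nu$-Lipschitz. In the hint part,
$$\Pi(f_S)=\prod_j\chi_S(a_j)=\chi_S(e_i).$$
Restricting this query to hint inputs with $a_{[\nu]}=e_i$ gives expectation $\chi_S(e_i)/(2\nu)$. Thus $\nu$ Lipschitz queries recover $S$, and Theorem 3.1(a) applies.

*Large samples.* We compare with a *null* environment whose labels are independent of the blocks. Null hint labels are averages of $\nu$ independent signs, and null noise labels are uniform on $[-1,1]$. Fix a hypothesis $h$, and let $S$ be uniform.

In the hint part, for $l<\nu$, expansion gives $f_S^l=\sum_T\alpha_T\chi_S(a_T)$. The weights $\alpha_T$ are nonnegative, sum to 1, and are supported on $|T|\le l$. The weight $\alpha_\emptyset$ is the null $l$th moment. For each nonempty proper $T$, the vector $a_T$ is uniform, so the functions $\chi_S(a_T)$ are orthonormal as $S$ varies. The inequalities of Jensen and Bessel give
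$$\mathbf E_S\big(\mathbf E[\phi f_S^l]-\alpha_\emptyset\mathbf E\,\phi\big)^2\le2^{-\nu}\|\phi\|_\infty^2.$$
For each constant $K$, the first $K$ moments of the hint loss of $h$ therefore differ from their null values by $O_K(2^{-\nu/2})$ on average over $S$.

In the noise part, let $\psi\in[0,1]$ be any query. Expand it in the $b$ signs that determine the label, with Fourier coefficients $\psi_T(a)$. Its expectation under $f_S$ differs from its expectation under independent signs by
$$e(S)=\sum_{T\ne\emptyset}\mathbf E[\psi_T(a)\chi_S(a_T)].$$
Cauchy–Schwarz, Bessel and Parseval give $\mathbf E_S\,e(S)^2\le2^{b-\nu}\le2^{-\nu/2}$.

Apply this to the events $(h(x)-y)^2\le u$, with $u$ running over $J=\lceil2^{\nu/8}\rceil$ equally spaced quantiles of the atomless null loss. Each event is an interval in $y$, so replacing independent signs by a uniform label changes its probability by $O(2^{-b})$. Hence the Kolmogorov distance between the true and null noise losses has expectation at most
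$$1/J+(J2^{-\nu/2})^{1/2}+O(2^{-b})=2^{-\Omega(\nu)}. \tag{7}$$

Now replace the true noise labels by null ones. By (7), this changes the law of the score by $s2^{-\Omega(\nu)}$ in expected Kolmogorov distance. The resulting loss and the fully null loss are both $\frac12$-smooth. Lemma 4.4 therefore bounds the total expected distance between the true and null scores by
$$O_K\big(s\,2^{-\Omega(\nu)}+s^{-(K-1)/2}\big).$$
This bound is uniform in $h$ and holds for every constant $K$. For polynomial $s\ge N^\alpha$, it is smaller than every inverse polynomial.

Run evolution in the null environment. Its genomes are independent of $S$. Couple it to the true run, one generation at a time, using Lemma 2.5. For polynomial $p$ and $g$, the two runs agree with probability $1-o(1)$, averaged over $S$.

Every hypothesis has null expected loss at least $1/3$ in the noise part. By (7), the final hypothesis of the null run thus has true performance at least $1/6-o(1)$, with probability $1-o(1)$. For some $S$, evolution therefore reaches performance $1/8$ with probability $o(1)$. □

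## REFERENCES

E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro. 2021. On the power of differentiable learning versus PAC and SQ learning. In *NeurIPS*.

A. Andoni, R. Panigrahy, G. Valiant, and L. Zhang. 2014. Learning sparse polynomial functions. In *SODA*.

E. Angelino and V. Kanade. 2014. Attribute-efficient evolvability of linear functions. In *ITCS*. arXiv:1309.4132.

A. Blum, M. Furst, J. Jackson, M. Kearns, Y. Mansour, and S. Rudich. 1994. Weakly learning DNF and characterizing statistical query learning using Fourier analysis. In *STOC*.

Y. Dandi, E. Troiani, L. Arnaboldi, L. Pesce, L. Zdeborová, and F. Krzakala. 2024. The benefits of reusing batches for gradient descent in two-layer networks. In *ICML*.

V. Feldman. 2008. Evolvability from learning algorithms. In *STOC*.

V. Feldman. 2009. Robustness of evolvability. In *COLT*.

J. Gillespie. 1974. Natural selection for within-generation variance in offspring number. *Genetics 76*.

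N. Joshi, T. Misiakiewicz, and N. Srebro. 2024. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

M. Kearns. 1998. Efficient noise-tolerant learning from statistical queries. *J. ACM 45*, 6.

E. Kushilevitz and Y. Mansour. 1993. Learning decision trees using the Fourier spectrum. *SIAM J. Comput. 22*, 6.

R. Nock and F. Nielsen. 2017. Evolving a vector space with any generating set. arXiv:1704.02708.

V. Petrov. 1975. *Sums of Independent Random Variables*. Springer.

R. Selten. 1975. Reexamination of the perfectness concept for equilibrium points in extensive games. *Int. J. Game Theory 4*.

L. Valiant. 2009. Evolvability. *J. ACM 56*, 1.

P. Valiant. 2014. Evolvability of real functions. *ACM Trans. Comput. Theory 6*, 3, Article 12.

S. Vempala and J. Wilmes. 2019. Gradient descent for one-hidden-layer neural networks: Polynomial convergence and SQ lower bounds. In *COLT*.
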